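# Shift Bribery over Social Networks in Close Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

In Shift Bribery over Social Network, a briber pays voters to move a preferred candidate up their rankings, and each purchased shift is passed on to the voter's out-neighbors. Hota, Bandopadhyay and Dey showed that with two candidates and uniform arc weights, the problem is fixed-parameter tractable (FPT) in the *deficit*, the amount by which the preferred candidate falls short. We ask whether close elections remain easy when more candidates run.

We answer this question for uniform arc weights, linear costs and any fixed number $m$ of candidates, under every scoring rule and under the majority, Condorcet, Copeland and maximin rules. A small linear program assigns to each rule a number $\rho\ge 1$, and we give a $\rho$-approximation that is FPT in the deficit. If $\rho>1$, the exact problem is W[1]-hard, and no smaller constant ratio is achievable in FPT time under the Parameterized Inapproximability Hypothesis (PIH). For identity costs, the hardness of the corresponding gap problem is in fact equivalent to PIH. The value of $\rho$ is $1+\frac12+\dots+\frac1{m-1}$ for plurality and the four other named rules, and $31/24$ for Borda with $m\ge4$. For Borda we obtain ratio $31/24+\varepsilon$ even when $m$ is part of the input.

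## 1 Introduction

Campaigning matters most in close elections. A candidate who trails by a few votes in a large electorate needs to change only a few ballots, so one may hope to compute her cheapest campaign efficiently. Shift bribery models a campaign as the purchase of upward moves in individual rankings. Hota, Bandopadhyay and Dey [14] placed the voters of this model in a social network, where a shift bought from one voter also moves the candidate in the rankings of that voter's neighbors. We abbreviate their problem, Shift Bribery over Social Network, as SBSN.

SBSN is NP-complete already for two candidates. Close two-candidate elections are nevertheless tractable: with uniform weights, the problem is FPT in the number of missing votes [14, Theorem 4.4]. The reason is that one bribed neighbor suffices to convert a voter, which makes the problem a form of partial domination.

A third candidate brings out a feature of the model that two candidates hide: *influence from different neighbors adds up*. Suppose that every influential voter has one follower who ranks our candidate second and one who ranks her third. Buying two shifts from one influential voter wins two first places. If two influential voters share their reluctant follower, then buying one shift from each wins three. A briber who can find such overlaps is more efficient by a factor of $3/2$.

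This raises the question of whether a small deficit still helps once overlaps matter. We show that, in FPT time, the briber can always compensate for missing the overlaps by paying a factor that depends only on the voting rule. Under PIH, he cannot pay less. For three candidates and the majority rule, the factor is exactly the $3/2$ of the example.

### 1.1 Contributions

Throughout, arc weights are uniform and the parameter is the deficit $\kappa$. Our algorithms allow directed networks and linear costs. Our lower bounds hold for undirected bipartite networks and identity costs. A *fixed rule* is a scoring rule, or the majority, Condorcet, Copeland or maximin rule, on a fixed number of candidates.

1. **An Approximation Algorithm for Each Rule.** We define the threshold $\rho$ of a fixed rule by a linear program with $m-1$ variables. We give a deterministic $\rho$-approximation that runs in time $2^{O(\kappa^2)}$ times a polynomial (Theorem 4.1).

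2. **A Dichotomy for Exact Algorithms.** SBSN is FPT if $\rho=1$ and W[1]-hard otherwise (Theorem 5.1). A scoring rule has $\rho=1$ exactly when each gap between consecutive scores is at least twice the gap above it. The majority rule is hard from three candidates on.

3. **A Matching Lower Bound.** Under PIH, no FPT algorithm achieves a constant ratio below $\rho$ (Theorem 5.2). The hypothesis is necessary for this theorem: if PIH fails, then for identity costs the gap problem is FPT for every factor above $1$ (Theorem 5.3).

4. **Unboundedly Many Candidates.** When $m$ is part of the input, Borda has an FPT $(31/24+\varepsilon)$-approximation for every fixed $\varepsilon>0$ (Theorem 4.2). Under PIH, plurality has no constant-factor FPT approximation (Corollary 5.1).

Table 1 summarizes the results.

**Table 1.** SBSN with uniform weights and linear costs, parameterized by the deficit. Here $H_k=\sum_{r=1}^k1/r$. Under PIH the ratios are optimal, up to the $\varepsilon$.

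| Rule | Candidates | FPT ratio | Exact problem |
|---|---|---|---|
| veto | fixed $m$ | $1$ | FPT |
| $k$-approval, $k\le m-2$ | fixed $m$ | $H_{m-k}$ | W[1]-hard |
| plurality, majority, Condorcet, Copeland, maximin | fixed $m\ge3$ | $H_{m-1}$ | W[1]-hard |
| Borda | $m=3$ | $5/4$ | W[1]-hard |
| Borda | fixed $m\ge4$ | $31/24$ | W[1]-hard |
| Borda | part of the input | $31/24+\varepsilon$ | W[1]-hard |

### 1.2 Related Work

Elkind et al. [8] introduced shift bribery. Without a network, scoring rules admit a 2-approximation [7] and a polynomial-time approximation scheme [9]. Bredereck et al. [4] studied the parameterized complexity of the problem. In combinatorial shift bribery [5], one action affects many voters, but each action is available only once. Election manipulation under other models of influence is studied in [13, 22].

The closest work is [14]. Its algorithm for close elections rests on the tractability of partial domination [15] (see also Bläser [3]) and covers only two candidates. Its authors propose fixed-parameter approximation schemes under richer rules as a direction for future work. For the deficit as parameter, and assuming PIH, our results determine which fixed rules admit such schemes.

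Among covering problems, partial set multicover [21] also counts an element only when it is covered several times. Barman et al. [2] determine a tight ratio for each of a family of concave coverage objectives. Their results concern maximization in polynomial time, whereas we minimize cost in FPT time and our gains need not be concave.

PIH was formulated by Lokshtanov et al. [17]. Guruswami et al. [12] derived it from the Exponential Time Hypothesis. A refutation of the latter has since been announced (see the discussion in [16]), and we do not rely on that derivation.

We borrow several techniques. Our search tree is a form of greedy localization [6], and guessing the most expensive purchases goes back to Sahni [20]. From Faliszewski et al. [9] we take the rounding of basic solutions and the observation that, under Borda, a slightly larger gain leaves few rivals to be handled individually. Our gap reduction decodes lists of labels as in set cover reductions [10], and its use of tuples resembles Moshkovitz's fortification [18].

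## 2 Preliminaries and Problem Definitions

An election has a set of $m\ge2$ candidates and a set $\mathcal V$ of $n$ voters, each with a linear order over the candidates. The preferred candidate is $c$, and the others are her *rivals*. We write $[k]=\{1,\dots,k\}$ and use $\mathbf 1[\cdot]$ for indicators.

A *scoring rule* is given by integers $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$. Position $p$ earns $\alpha_p$ points, and $\mathrm{sc}(d)$ is the total score of candidate $d$. We put $\delta_p=\alpha_p-\alpha_{p+1}$. Borda has $\alpha_p=m-p$, and $k$-approval has $\alpha_p=\mathbf 1[p\le k]$. Plurality is 1-approval and veto is $(m-1)$-approval. Under the *majority* rule, $c$ wins if more than half of the voters rank her first.

Let $N(d,d')$ be the number of voters who prefer $d$ to $d'$. We consider three *pairwise rules*. Under the Condorcet rule, $c$ wins if $N(c,d)>n/2$ for every rival $d$. The Copeland score counts pairwise victories, with a fixed value in $[0,1]$ for a tie. The maximin score of $d$ is $\min_{d'\neq d}N(d,d')$.

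Whenever scores are used, the highest score wins and ties are broken by a fixed order. All these rules are anonymous, and moving a winning $c$ upward keeps her winning. For a fixed rule, all constants may depend on the rule, including the degrees of polynomials.

The network is a directed graph on $\mathcal V$ in which every arc has weight 1. An undirected edge stands for two opposite arcs. The set $N^+[j]$ consists of $j$ and her out-neighbors.

**Definition 2.1 (Successful shift vector).** A vector $z\in\mathbb N_0^{\mathcal V}$ is *winning* if $c$ wins after she is moved up $z_i$ positions in each vote $i$, stopping at the top. A shift vector $s\in\mathbb N_0^{\mathcal V}$ has *effective shifts*
$$s'_i=\sum_{j:\ i\in N^+[j]}s_j,$$
and it is *successful* if $s'$ is winning.

**Problem Definition 2.1 (SBSN with uniform weights and linear costs [14]).** The input is an election, a network, the candidate $c$, a price $\pi_j\in\mathbb N_0$ for each voter, and a budget $b$. The task is to decide whether some successful $s$ has $\mathrm{cost}(s)=\sum_j\pi_js_j\le b$.

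Costs are *identity costs* if every price is 1. We view $s$ as a multiset of $\|s\|=\sum_js_j$ *units*. A unit bought from $j$ *reaches* the voters of $N^+[j]$. An entry above $m-1$ can be lowered to $m-1$ without changing the resulting profile, so we permit such entries.

Let $\mathrm{OPT}$ be the least cost of a successful vector, or $\infty$ if there is none. A *$\beta$-approximation* returns a successful vector of cost at most $\beta\,\mathrm{OPT}$ whenever one exists. It therefore solves the *$\beta$-gap problem*, which is to accept if $\mathrm{OPT}\le b$ and reject if $\mathrm{OPT}>\beta b$.

**Definition 2.2 (Deficit).** The deficit $\kappa$ is the least nonnegative integer with the following property.

- For the majority rule, $\kappa$ additional first places give $c$ a majority.
- For a scoring rule, adding $\kappa$ to $\mathrm{sc}(c)$ makes $c$ win.
- For a pairwise rule, $N(c,d)+\kappa>n/2$ for every rival $d$.

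The first case is the parameter of [14, Theorem 4.4]. If $\kappa=0$ then $c$ already wins, so we assume $\kappa\ge1$. An algorithm for SBSN is FPT if it runs in time $f(\kappa)|I|^{O(1)}$ on input $I$, for a computable $f$.

A *2-CSP* consists of variables with finite nonempty domains and a multiset of constraints, each on two distinct variables. Its *value* is the largest fraction of constraints satisfied by one assignment. Its parameter is the number of variables and constraints.

**Hypothesis (PIH [17, 12]).** For some $\gamma>0$, no FPT algorithm distinguishes 2-CSPs of value 1 from those of value less than $1-\gamma$.

## 3 Results: The Threshold of a Voting Rule

### 3.1 Gain functions

We first describe how a single vote responds to an effective shift $z$. Under a scoring rule, suppose that $c$ is in position $p$ and a rival $d$ is in position $q\ne p$. Then $\mathrm{sc}(c)-\mathrm{sc}(d)$ grows by
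$$g_{p,q}(z)=\alpha_{\max(1,\,p-z)}-\alpha_p+\begin{cases}\delta_q&\text{if }p-z\le q<p,\\0&\text{otherwise.}\end{cases}$$
We let $\mathcal F$ be the family of these functions. For the majority and pairwise rules, $\mathcal F$ consists of the zero function and the steps $\mathbf 1[z\ge e]$ for $e\in[m-1]$.

Every $g\in\mathcal F$ is integer-valued and nondecreasing, has $g(0)=0$, and is constant from $m-1$ on. We put $\hat g=\max_{z\in[m-1]}g(z)/z$, so that $g(z)\le\hat g z$ for all $z\ge0$.

The family always contains a positive multiple $g_0$ of $\mathbf 1[z\ge1]$. For a scoring rule, take $g_0=g_{q+1,q}$, where $q$ is the least index with $\delta_q>0$.

The next lemma shows that few voters are needed to certify a victory.

**Lemma 3.1.** *Consider a fixed rule and a successful vector $s^*$, and put $\omega=2(m-1)\kappa$. There are $R\le m-1$ inequalities*
$$\sum_{i}g_{h,i}(z_i)\ge t_h\qquad(h\in[R])\tag{1}$$
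*with the following properties.*

1. *Each $t_h$ is an integer in $[0,2\kappa]$, and $g_{h,i}\in\mathcal F$ depends only on $h$ and the preference order of $i$.*
2. *Every $z\in\mathbb N_0^{\mathcal V}$ that satisfies (1) is winning.*
3. *There is a set $W$ of at most $\omega$ voters and a collection of at most $(m-1)\omega$ units of $s^*$ as follows. If $z_i$ counts the units of the collection that reach $i$, then $z_i\ge1$ on $W$, and (1) holds with the sums restricted to $W$.*

*Proof.* For the majority rule, use one inequality that counts new first places, with right side $\kappa$. For a scoring rule, use one inequality for each rival $d$. It says that $\mathrm{sc}(c)-\mathrm{sc}(d)$ grows by the least nonnegative integer $t_d$ with which $c$ beats $d$ after tie-breaking. Note that $t_d\le\kappa$.

For a pairwise rule, let $k_d$ be the number of voters who switch from $d\succ c$ to $c\succ d$ under $s^*$. Require $\min(k_d,2\kappa)$ such switches for each rival $d$, and let $z$ meet these requirements. Every contest of $c$ then has an outcome (loss, tie or win) at least as good as under $s^*$, and the other contests are unchanged. This proves property 2 for Condorcet and Copeland.

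For maximin, the score of $c$ exceeds $n/2-\kappa$. A rival against whom $z$ makes at least $2\kappa$ switches has score below $n/2-\kappa$, and so loses to $c$. Any other rival $d$ suffers at least $k_d$ switches, so its score is at most its score under $s^*$. If $c$ is a Condorcet winner under $z$, she wins. Otherwise her score is attained against a rival $d$ with fewer than $\kappa$ switches, hence with at least $k_d$ switches. Her score is then at least her score under $s^*$, and again she wins.

In all cases the effective shifts of $s^*$ satisfy (1). For each $h$, choose at most $t_h$ voters with positive terms that sum to at least $t_h$. Let $W$ be the union of these sets. For each $i\in W$, keep $m-1$ of the units that reach $i$, or all of them if there are fewer. This gives property 3. ∎

### 3.2 The linear program

When units overlap perfectly, each unit earns $\hat g$ from every voter with gain function $g$ that it reaches. Suppose that we replace the unit by $x_r$ purchases of size $r$, for each $r$, and that these purchases reach disjoint groups of similar voters. The threshold is the least cost of such a replacement that is good enough for every $g$.

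**Definition 3.1 (Threshold).** The threshold of a fixed rule is
$$\rho=\min\Big\{\sum_{r=1}^{m-1}r\,x_r\ :\ x\ge0,\quad\sum_{r=1}^{m-1}g(r)\,x_r\ge\hat g\ \text{ for all }g\in\mathcal F\Big\}.\tag{P}$$

The program is feasible, as the next proof shows. By linear programming duality,
$$\rho=\max\Big\{\sum_{g\in\mathcal F}\hat g\,y_g\ :\ y\ge0,\quad\sum_{g\in\mathcal F}g(r)\,y_g\le r\ \text{ for all }r\in[m-1]\Big\}.\tag{D}$$
The constraint for $g_0$ says that every feasible $x$ has $\sum_rx_r\ge1$. The constraints of (D) extend to all integers $r\ge0$, because gain functions vanish at 0 and are constant from $m-1$ on.

**Theorem 3.1.** *Every fixed rule has $1\le\rho\le H_{m-1}$. Moreover:*

1. *The majority and pairwise rules have $\rho=H_{m-1}$, and $k$-approval has $\rho=H_{m-k}$.*
2. *Borda has $\rho=5/4$ for $m=3$ and $\rho=31/24$ for $m\ge4$.*
3. *We have $\rho=1$ if and only if $\hat g=g(1)$ for all $g\in\mathcal F$. For a scoring rule, this holds if and only if $\delta_{p+1}\ge2\delta_p$ for all $p\in[m-2]$.*

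*Proof.* Write $P_r=\sum_{r'\ge r}x_{r'}$. The objective of (P) is $\sum_rP_r$, and the constraint for $g$ reads $\sum_r(g(r)-g(r-1))P_r\ge\hat g$. The choice $P_r=1/r$ is feasible, because the first $z$ terms sum to at least $g(z)/z$. Together with $P_1\ge1$, this gives the general bounds.

(1) A positive multiple of $\mathbf 1[z\ge e]$ imposes exactly the constraint $P_e\ge1/e$. For the majority and pairwise rules, $e$ ranges over $[m-1]$. For $k$-approval, the nonzero gain functions are such multiples, with $e$ ranging over $[m-k]$.

(2) A nonzero Borda gain function has one of the forms
$$\min(z,a)\qquad\text{or}\qquad\min(z,a)+\mathbf 1[z\ge e],\qquad 1\le e\le a.\tag{2}$$
These have $\hat g=1$ and $\hat g=1+1/e$, respectively. For $m\ge4$ take
$$x^{\mathrm B}=\big(\tfrac34,\tfrac5{24},\tfrac1{24},0,\dots\big),\qquad\text{that is,}\qquad P=\big(1,\tfrac14,\tfrac1{24},0,\dots\big).$$
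The constraints of the first form hold because $P_1=1$. For the second form, it suffices that $P_1+\dots+P_{e-1}+2P_e\ge1+1/e$. This is an equality for $e\le3$, and it follows from $31/24\ge5/4$ for $e\ge4$. The cost is $31/24$.

For the lower bound, the functions $g_{2,1},g_{3,1},g_{4,1}$ take the values $(2,2,2)$, $(1,3,3)$, $(1,2,4)$ at $z=1,2,3$ and are constant afterwards. The weights $\frac18,\frac14,\frac12$ are feasible in (D) and have value $\frac14+\frac38+\frac23=\frac{31}{24}$. For $m=3$, use $x=(\frac34,\frac14)$ in (P), and the weights $\frac14,\frac12$ on $g_{2,1},g_{3,1}$ in (D).

(3) Since $\sum_rx_r\ge1$, we have $\rho=1$ exactly when $(1,0,\dots,0)$ is feasible. This means that $\hat g=g(1)$ for all $g$.

For a scoring rule, $g_{p+2,p}(1)=\delta_{p+1}$ and $g_{p+2,p}(2)=\delta_{p+1}+2\delta_p$, so the stated condition is necessary. Conversely, if it holds, then for $2\le z\le p-1$,
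$$g_{p,q}(z)-g_{p,q}(z-1)\le2\delta_{p-z}\le\delta_{p-1}\le g_{p,q}(1).$$
Later increments are zero, so $g_{p,q}(z)\le z\,g_{p,q}(1)$ for all $z$. ∎

## 4 Results: Parameterized Algorithms

Our algorithm identifies some of the voters who certify an optimal solution and preserves their shifts. It replaces the remaining ones by other voters with the same preferences. A bounded search ensures that enough replacements are available.

### 4.1 The search tree

Suppose that every voter has one of $T$ *colors*, and let $\omega,J,\bar r$ be positive integers.

Fix a set $K\subseteq\mathcal V$ with $|K|\le\omega$. A *request* is a pair $(A,\chi)$, where $A\subseteq K$ and $\chi$ is a multiset of at most $\omega$ colors. An *offer* for this request is a pair $(j,X)$ of a voter $j$ and a set $X\subseteq\mathcal V\setminus K$, such that $X$ has color multiset $\chi$ and $A\cup X\subseteq N^+[j]$. The price of the offer is $\pi_j$.

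**Lists.** For each request we build a list greedily. We repeatedly append a cheapest offer whose set $X$ is disjoint from the sets already on that list. Such an offer can be found in polynomial time by counting colors in each neighborhood. A voter $j$ may appear in several entries, and if $\chi$ is empty an offer may be repeated. We stop when no offer is available, or when the list has $\omega J+1$ entries. In the latter case the list is *full*.

The sets on a list are pairwise disjoint, which gives the following.

**Observation 4.1.** *For any set of at most $\omega J$ voters, every full list has an offer whose set avoids those voters.*

**Tree.** The root is $K=\emptyset$. A node $K$ with $|K|<\omega$ has a child $K\cup\{i\}$ for every voter $i$ in the set $X$ of an offer listed at $K$.

**Output.** At each node, we try every sequence of at most $J$ pairs, each consisting of a listed offer $(j,X)$ and a level $r\in[\bar r]$. Starting from $s=0$, each pair adds $r$ to $s_j$. We return the cheapest successful vector found.

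There are at most $(2T+2)^\omega$ requests at a node, and the tree has depth at most $\omega$. The running time is therefore $f(T,\omega,J,\bar r)|I|^{O(1)}$ for a computable $f$. If $T$ and $\bar r$ are constants and $\omega,J=O(\kappa)$, it is $2^{O(\kappa^2)}|I|^{O(1)}$.

**Lemma 4.1.** *For every set $W$ of at most $\omega$ voters, some node $K\subseteq W$ has the following property. For every voter $j$, the request formed by $N^+[j]\cap K$ and the colors of $N^+[j]\cap(W\setminus K)$ has a full list, and all prices on that list are at most $\pi_j$.*

*Proof.* Take a largest node $K\subseteq W$. No set listed at $K$ meets $W$, since otherwise $K$ would have a child contained in $W$. Hence the offer $(j,\,N^+[j]\cap(W\setminus K))$ was available at every step of the construction of the list in question. ∎

### 4.2 Replacing an optimal solution

**Lemma 4.2.** *Let $W$ and $K$ be as in Lemma 4.1. Consider units bought from voters $j_1,\dots,j_U$, and let $z_i$ count those that reach $i$. For $h\in[R]$, let $g_{h,i}:\mathbb N_0\to\mathbb N_0$ be nondecreasing functions that depend only on $h$ and the color of $i$. Suppose that $x\in\mathbb R_{\ge0}^{\bar r}$ and reals $\tau_h\ge0$ satisfy*
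$$\sum_rx_r\ge1,\qquad\sum_{i\in W\setminus K}z_i\sum_rx_r\,g_{h,i}(r)\ge\tau_h\quad(h\in[R]),\qquad U+\sum_h\lceil\tau_h\rceil\le J.$$
*Then the algorithm tries a vector $s$ with*
$$s'_i\ge z_i\quad(i\in K),\qquad\sum_{i\notin K}g_{h,i}(s'_i)\ge\tau_h\quad(h\in[R]),$$
$$\mathrm{cost}(s)\le\Big(\sum_rr\,x_r\Big)\sum_u\pi_{j_u}+2R\bar r\max_u\pi_{j_u}.$$
*If $x$ is integral, the last term can be omitted.*

*Proof.* Put $X_u=N^+[j_u]\cap(W\setminus K)$ and $G_{h,u,r}=\sum_{i\in X_u}g_{h,i}(r)$. Consider the linear program that minimizes $\sum_{u,r}r\,\pi_{j_u}\xi_{u,r}$ over $\xi\ge0$ subject to
$$\sum_r\xi_{u,r}\ge1\quad(u\in[U]),\qquad\sum_{u,r}G_{h,u,r}\,\xi_{u,r}\ge\tau_h\quad(h\in[R]).$$
Each $i\in W\setminus K$ lies in exactly $z_i$ of the sets $X_u$. Hence $\xi_{u,r}=x_r$ is feasible. If $x$ is integral, we use this solution.

Otherwise take an optimal vertex. Its number of positive variables is at most the number of tight constraints among the $U+R$ displayed ones. Let $n_u\ge1$ be the number of positive variables of unit $u$. Put $e_u=n_u-1$ if the constraint of $u$ is tight, and $e_u=n_u$ if it is not. Then $\sum_ue_u\le R$. If $e_u=0$, the only positive variable of $u$ equals 1. If $e_u\ge1$, then $n_u\le2e_u$. So at most $2R$ variables are fractional, and rounding them up costs at most $2R\bar r\max_u\pi_{j_u}$.

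Regard the integral solution as a multiset of pairs $(u,r)$. Keep one pair for each $u$. For each $h$, also keep at most $\lceil\tau_h\rceil$ pairs that already satisfy inequality $h$. This is possible because the coefficients are nonnegative integers. In total at most $J$ pairs are kept.

Process the kept pairs in turn. For $(u,r)$, take the full list that Lemma 4.1 provides for $j_u$. By Observation 4.1, it has an offer $(j,X)$ with $X$ disjoint from all sets chosen earlier. Add $r$ to $s_j$, which costs at most $r\pi_{j_u}$. The resulting vector $s$ is one of those tried at $K$.

Every $u$ is represented by a purchase that reaches all of $N^+[j_u]\cap K$, so $s'_i\ge z_i$ on $K$. The set chosen for $(u,r)$ has the same colors as $X_u$, and its members have effective shift at least $r$. It therefore contributes at least $G_{h,u,r}$ to the sum for $h$. The chosen sets are disjoint and lie outside $K$, so these contributions add up to at least $\tau_h$. ∎

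The additive term can be removed by guessing a constant number of units.

**Lemma 4.3.** *Let $\beta>1$ and $\Delta>0$ be constants. Suppose that an algorithm returns a successful vector of cost at most*
$$\beta\,\mathrm{cost}(s^*)+\Delta\max\{\pi_j:s_j^*>0\}$$
*for every successful $s^*\neq0$. Then polynomially many calls to it, on instances with no larger deficit, give a $\beta$-approximation.*

*Proof.* Put $k=\lceil\Delta/(\beta-1)\rceil$. For each multiset of at most $k$ units, apply it to the profile. If $c$ does not yet win, complete the multiset by running the algorithm on the new profile. This is valid because effective shifts add, and the deficit cannot grow. Return the cheapest result.

An optimum with at most $k$ units is found directly. Otherwise let $P$ be the cost of its $k$ most expensive units. Each remaining unit costs at most $P/k$. The corresponding call therefore gives total cost at most
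$$P+\beta(\mathrm{OPT}-P)+\Delta P/k\le\beta\,\mathrm{OPT}.\qquad∎$$

These lemmas yield the main algorithmic result.

**Theorem 4.1.** *For every fixed rule, SBSN with uniform weights and linear costs has a deterministic $\rho$-approximation that runs in time $2^{O(\kappa^2)}|I|^{O(1)}$.*

*Proof.* Color each voter by her preference order, so that $T=m!$. Run the algorithm with $\omega=2(m-1)\kappa$, $J=m\omega$ and $\bar r=m-1$.

Let $s^*$ be successful. Take the inequalities, the set $W$ and the units from Lemma 3.1, and the node $K$ from Lemma 4.1. Let $x$ be optimal in (P), and put
$$\tau_h=\max\Big\{0,\ t_h-\sum_{i\in K}g_{h,i}(z_i)\Big\}.$$
The constraints of (P) give
$$\sum_{i\in W\setminus K}z_i\sum_rx_r\,g_{h,i}(r)\ \ge\sum_{i\in W\setminus K}z_i\,\hat g_{h,i}\ \ge\sum_{i\in W\setminus K}g_{h,i}(z_i)\ \ge\ \tau_h.$$
Also $U+\sum_h\tau_h\le(m-1)\omega+\omega=J$. So Lemma 4.2 applies. The effective shifts of its vector $s$ satisfy (1), which makes $s$ successful, and
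$$\mathrm{cost}(s)\le\rho\,\mathrm{cost}(s^*)+2m^2\max\{\pi_j:s_j^*>0\}.$$
If $\rho>1$, apply Lemma 4.3. If $\rho=1$, then $x=(1,0,\dots,0)$ is integral and the additive term is absent. ∎

With two candidates, every cost function is linear and $\rho=1$. Theorem 4.1 thus contains [14, Theorem 4.4].

### 4.3 Borda with arbitrarily many candidates

The threshold of Borda does not grow with $m$, which suggests that $m$ need not be fixed. To show this, we bound the number of colors in terms of $\kappa$ and the number of inequalities by a constant.

**Theorem 4.2.** *For every fixed $\varepsilon>0$, SBSN under Borda with uniform weights and linear costs has an FPT $(31/24+\varepsilon)$-approximation, even when $m$ is part of the input.*

*Proof.* It suffices to obtain ratio $\frac{31}{24}(1+\varepsilon)$ for $\varepsilon\le1$. Let $a_i$ be the number of candidates above $c$ in vote $i$. Let $t_d$ be the required growth of $\mathrm{sc}(c)-\mathrm{sc}(d)$, as in Lemma 3.1.

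*A small certificate.* Let $s^*$ be successful. Cap its effective shift at $a_i$ for each voter $i$. If the capped values sum to more than $\kappa$, lower them until they sum to $\kappa$. The resulting vector $\zeta$ is winning, and $G=\sum_i\zeta_i\le\kappa$.

Let $\ell_d$ be the number of votes in which $c$ passes $d$ under $\zeta$. Then $\sum_d\ell_d=G$ and $G+\ell_d\ge t_d$. Call $d$ *critical* if $t_d>G$. A critical rival has $\ell_d\ge1$, so there are at most $G$ of them. The algorithm tries every value $G\in[\kappa]$ for which this bound holds. We analyze the run with the correct value.

*Colors and gain functions.* The color of $i$ is the sequence of the $\min(a_i,\kappa)$ candidates directly above $c$, with each noncritical one replaced by a blank. There are at most $(\kappa+2)^\kappa$ colors. For critical $d$, define
$$f_i(z)=\min(z,a_i,\kappa),\qquad f_{d,i}(z)=f_i(z)+\mathbf 1[d\text{ is among the }f_i(z)\text{ candidates directly above }c].$$
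These functions are determined by the color of $i$. They are lower bounds on the growth, in vote $i$, of $\mathrm{sc}(c)$ and of $\mathrm{sc}(c)-\mathrm{sc}(d)$, respectively. Each such function $f$ is zero or has a form in (2). By the proof of Theorem 3.1, it satisfies $z\sum_rx^{\mathrm B}_rf(r)\ge f(z)$ for all $z\ge 0$.

*Replacement.* Run the algorithm with $\omega=\kappa$, $\bar r=3$ and $J=\kappa+2\kappa\lceil1+1/\varepsilon\rceil$. Let $W=\{i:\zeta_i>0\}$, and for each $i\in W$ keep $\zeta_i$ units of $s^*$ that reach $i$. Then $U\le\kappa$ and $z_i\ge\zeta_i$. Take $K$ from Lemma 4.1, and let $G'$ and $\ell'_d$ be the parts of $G$ and $\ell_d$ that come from $W\setminus K$.

Call a critical rival *heavy* if $\ell'_d>\varepsilon G'$. Since $\sum_d\ell'_d=G'$, at most $1/\varepsilon$ rivals are heavy. Apply Lemma 4.2 with $x=(1+\varepsilon)x^{\mathrm B}$ and the following inequalities:

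- one for the functions $f_i$, with $\tau=(1+\varepsilon)G'$;
- one for each heavy $d$, for the functions $f_{d,i}$, with $\tau_d=G'+\ell'_d$.

The hypotheses hold because, over $W\setminus K$, the values $f_i(\zeta_i)$ sum to $G'$ and the values $f_{d,i}(\zeta_i)$ sum to $G'+\ell'_d$. Every right side is at most $2\kappa$, so $J$ is large enough.

*Correctness.* Under the resulting vector, $c$ gains at least $G$ points and so beats every noncritical rival. Against a critical rival $d$, the voters of $K$ contribute at least $(G-G')+(\ell_d-\ell'_d)$. The other voters contribute at least $G'+\ell'_d$. For heavy $d$ this is the inequality of $d$, and otherwise it follows from $(1+\varepsilon)G'\ge G'+\ell'_d$. The total is at least $G+\ell_d\ge t_d$, so the vector is successful.

Its cost is at most $\frac{31}{24}(1+\varepsilon)\,\mathrm{cost}(s^*)+6(1+1/\varepsilon)\max\{\pi_j:s^*_j>0\}$. Lemma 4.3 removes the additive term. ∎

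## 5 Results: Parameterized Hardness

We now fix a rule and use identity costs. Let $C$ be the largest value taken by a function in $\mathcal F$.

### 5.1 From gain functions to elections

Both of our reductions construct a bipartite graph between *agents* and *targets*, in which each target $i$ carries a nonzero function $g_i\in\mathcal F$. The *load* of a target is the total shift bought from its adjacent agents. We put
$$\Gamma(s)=\sum_{\text{targets }i}g_i(\text{load of }i).$$

**Lemma 5.1.** *Given such a graph and an integer $\theta\ge1$ in unary, one can in polynomial time add isolated voters and assign preference orders so that the deficit is at most $\theta$ and:*

1. *if $\Gamma(s)\ge\theta$, then $s$ is successful;*
2. *if $s$ is successful, then $\Gamma(s)\ge\theta-C(1+\|s\|)$.*

*Proof.* Fix a rival $d$. All agents rank $c$ first. A target with function $g_{p,q}$ puts $c$ in position $p$ and $d$ in position $q$. For the majority and pairwise rules, a target with function $\mathbf 1[z\ge e]$ puts $d$ first and $c$ in position $e+1$.

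Define the *progress* of $s$ as the growth of $\mathrm{sc}(c)-\mathrm{sc}(d)$, of the number of first places of $c$, or of $N(c,d)$, according to the rule. A unit bought from a voter other than an agent changes only her own vote, since her neighbors already rank $c$ first. One vote contributes at most $C$. Hence the progress lies between $\Gamma(s)$ and $\Gamma(s)+C\|s\|$.

For the majority rule, add voters who rank $c$ first or last until the deficit is exactly $\theta$.

For a pairwise rule, add voters until $N(d,c)-N(c,d)=2\theta-1$. Then add pairs of votes $c\succ d\succ\cdots$ and $d\succ c\succ\cdots$ until these pairs form more than half of the electorate. Now $c$ and $d$ beat all other candidates, whatever the briber does. The Condorcet winner is $c$ if the progress is at least $\theta$, and $d$ otherwise.

For a scoring rule, add votes $d\succ\dots\succ c$ or $c\succ\dots\succ d$ until
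$$\theta-(\alpha_1-\alpha_m)\le\mathrm{sc}(d)-\mathrm{sc}(c)<\theta.$$
Consider the block of all votes that have $c$ and $d$ in the top two positions. It gives $c$ and $d$ equal scores and gives every other candidate strictly less. Add copies of this block until $c$ is ahead of all rivals other than $d$. Then progress $\theta$ suffices for $c$ to win, and progress $\theta-(\alpha_1-\alpha_m)\ge\theta-C$ is necessary. ∎

### 5.2 Exact solutions

Suppose that $\rho>1$. By Theorem 3.1, some $g\in\mathcal F$ has $\hat g>g(1)$. Let $z\ge2$ be the least maximizer of $g(z)/z$.

We reduce from Multicolored Clique, which is W[1]-hard in the number $k$ of classes [11]. Its input is a $k$-partite graph with classes $V_1,\dots,V_k$, and the question is whether the graph has a $k$-clique. We may assume $k>z$.

Put $b=\binom k2$ and $M=z\,(C(1+b)+1)$. The agents are the edges of the graph. There are two kinds of targets.

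- For each pair of classes, there are $M$ targets with function $g_0$. They are adjacent to all edges between the two classes.
- For each $a\in[k]$, each $v\in V_a$ and each $z$-element set $Z\subseteq[k]\setminus\{a\}$, there are $M$ targets with function $g$. They are adjacent to all edges from $v$ to the classes indexed by $Z$.

Each agent is adjacent to $MD$ targets of the second kind, where $D=2\binom{k-2}{z-1}$. Apply Lemma 5.1 with the integer $\theta=bMg_0(1)+bMD\hat g$.

**Lemma 5.2.** *The graph has a $k$-clique if and only if $\mathrm{OPT}\le b$.*

*Proof.* Given a clique, buy one unit from each of its edges. Every target of the first kind has load 1, and every target of the second kind has load $0$ or $z$. Hence $\Gamma(s)=\theta$, and $s$ is successful.

Conversely, let $s$ be successful with $\|s\|\le b$. The two kinds of targets contribute at most $bMg_0(1)$ and $bMD\hat g$ to $\Gamma(s)$. By Lemma 5.1, each kind falls short of its bound by less than $M/z$.

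For the first kind, this forces a purchase in every pair of classes. So exactly one edge is chosen for each pair, with shift 1, and all loads of the second kind are at most $z$.

If such a load $w$ satisfies $0<w<z$, then $\hat gw-g(w)$ is a positive multiple of $1/z$. The $M$ copies of that target then cause a shortfall of at least $M/z$, which is impossible.

Suppose that the edges chosen for $\{a,a'\}$ and $\{a,a''\}$ have different endpoints $v\ne v'$ in $V_a$. For any $Z$ containing $a'$ and $a''$, the targets of $(a,v,Z)$ then have load strictly between $0$ and $z$. This is a contradiction, so the chosen edges form a clique. ∎

The deficit is bounded by a function of $k$. Combining the lemma with Theorem 4.1 gives the dichotomy.

**Theorem 5.1.** *Consider a fixed rule and uniform weights, with the deficit as parameter. If $\rho=1$, then SBSN with linear costs is FPT. If $\rho>1$, then SBSN is W[1]-hard, even for identity costs and undirected bipartite networks.*

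### 5.3 Approximate solutions

A *projection game* is a bipartite graph with left side $A$, in which every left vertex has the same degree $D$. Each $a\in A$ has a nonempty label set $\Sigma_a$, the right vertices have label set $\Lambda$, and each edge $(a,v)$ has a map $\phi_{a,v}:\Sigma_a\to\Lambda$. A labeling satisfies the edge if $\phi_{a,v}$ sends the label of $a$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling, and the parameter is the number of vertices. We may assume that $|A|\ge2$ and that no vertex is isolated.

**Lemma 5.3.** *Under PIH, for every $\delta>0$, no FPT algorithm distinguishes projection games of value 1 from those of value at most $\delta$.*

*Proof.* This is standard. A 2-CSP with an unsatisfiable constraint can be rejected at once. Otherwise, put its constraints on the left, labeled by their satisfying pairs, and its variables on the right. Value 1 is preserved, and value below $1-\gamma$ becomes value at most $1-\gamma/2$.

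Rao [19] proved that if a projection game has value at most $1-\epsilon$, then its $\ell$-fold parallel repetition has value at most $(1-\epsilon/2)^{c_0\epsilon\ell}$, for a universal constant $c_0>0$. A constant number of repetitions therefore suffices, and the reduction is FPT. ∎

Fix $\beta$ with $1\le\beta<\rho$, and put $\eta=(\rho-\beta)/4$. Let $y$ be a rational optimal solution of (D), supported on nonzero functions. For each $g$ in its support, choose $z_g\in[m-1]$ with $g(z_g)=\hat gz_g$. Put $C'=Cm\sum_gy_g$. Choose integers $t$ and $L$ large enough, and then $\delta>0$ small enough, that
$$\rho m^22^{-t}\le\eta\qquad\text{and}\qquad2C'\Big(L^2\delta+\rho\Big(\frac\rho L+\frac1t\Big)\Big)\le\eta.\tag{3}$$
Given a projection game, we build the following instance.

**Agents.** A *group* is a tuple $\mathbf a=(a_1,\dots,a_t)\in A^t$. It contains one agent for each $\sigma\in\Sigma_{a_1}\times\dots\times\Sigma_{a_t}$. The budget is the number of groups, $b=|A|^t$.

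**Ports.** A *port* is a triple $e=(\mathbf a,k,v)$, where $k\in[t]$ and $v$ is a neighbor of $a_k$. Let $E$ be the set of all ports, so $|E|=btD$. Let $E_v$ be the set of ports with last entry $v$. For $\lambda\in\Lambda$, let $S(e,\lambda)$ be the set of agents $\sigma$ of group $\mathbf a$ with $\phi_{a_k,v}(\sigma_k)=\lambda$.

**Targets.** For each right vertex $v$, each label $\lambda$, each $g$ with $y_g>0$, and each tuple $(e_1,\dots,e_{z_g})\in E_v^{z_g}$, create
$$\frac{M\,y_g}{z_g\,|E_v|^{z_g-1}}$$
targets with function $g$. They are adjacent to the agents in $\bigcup_hS(e_h,\lambda)$. Here $M$ is the least integer that is at least $C(1+\rho)/\eta$ and makes all these numbers integral.

Put $Q=M|E|$, and apply Lemma 5.1 with $\theta=\lceil(\rho-\eta)Q\rceil$. The number $Q$, and hence the deficit, is bounded by a computable function of the parameter of the game. Since $t$ is constant, the construction takes FPT time.

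In the analysis, $v$ is drawn with probability $|E_v|/|E|$, and ports are then drawn independently and uniformly from $E_v$. Each such port is uniform in $E$, so its group is uniform in $A^t$. By the choice of multiplicities,
$$\frac{\Gamma(s)}Q=\mathbb E_v\sum_\lambda\sum_g\frac{y_g}{z_g}\ \mathbb E_{e_1,\dots,e_{z_g}}\ g\Big(\text{total shift on }\bigcup_hS(e_h,\lambda)\Big).\tag{4}$$

**Lemma 5.4.** *If the game has value 1, then $\mathrm{OPT}\le b$.*

*Proof.* Fix a satisfying labeling. In each group, buy one unit from the agent that agrees with it. Suppose that $\lambda$ is the label of $v$ and that $e_1,\dots,e_{z_g}$ belong to distinct groups. Then the corresponding targets have load exactly $z_g$.

A group has at most $t$ ports in $E_v$, while $|E_v|\ge t|A|^{t-1}\ge t2^{t-1}$. So the groups fail to be distinct with probability at most $\binom{z_g}22^{1-t}\le m^22^{-t}$. By (4) and (3),
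$$\Gamma(s)/Q\ge(1-m^22^{-t})\sum_gy_g\hat g\ge\rho-\eta.$$
Since $\Gamma(s)$ is an integer, it is at least $\theta$, and $s$ is successful. ∎

For the other direction, we first show that the briber cannot create many overlaps by concentrating on a few groups.

**Lemma 5.5.** *Let $\mathcal S$ contain a fraction $q$ of all groups. Two random ports at a common random $v$ both belong to groups in $\mathcal S$ with probability at most $q^2+q/t$.*

*Proof.* Let $f$ be the indicator of $\mathcal S$, and put $f_k(a)=\mathbb E[f(\mathbf a)\mid a_k=a]$ for uniform $\mathbf a$. The functions $f_k(a_k)-q$ are the projections of $f-q$ onto mutually orthogonal subspaces. Hence $\sum_k\mathrm{Var}(f_k)\le\mathrm{Var}(f)\le q$.

For a uniform port $(\mathbf a,k,v)$, the coordinates other than $a_k$ remain uniform given $(k,a_k,v)$. By Jensen's inequality, the probability in question is
$$\mathbb E_v\big(\mathbb E[f_k(a_k)\mid v]\big)^2\le\mathbb E\,f_k(a_k)^2=q^2+\frac1t\sum_k\mathrm{Var}(f_k)\le q^2+\frac qt.\qquad∎$$

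**Lemma 5.6.** *If the game has value at most $\delta$, then $\mathrm{OPT}>\beta b$.*

*Proof.* Let $\|s\|\le\beta b$. Let $w(e,\lambda)$ be the total shift on $S(e,\lambda)$, and put $\Lambda_e=\{\lambda:w(e,\lambda)>0\}$. All nonnegative integers $w_1,\dots,w_z$ and all $g\in\mathcal F$ satisfy
$$g\Big(\sum_hw_h\Big)\le\sum_hg(w_h)+C\sum_{h<h'}\mathbf 1[w_h>0\text{ and }w_{h'}>0].$$
The load in (4) is at most $\sum_hw(e_h,\lambda)$. Writing $e,e'$ for two random ports at $v$, we obtain
$$\frac{\Gamma(s)}Q\le\mathbb E_e\sum_\lambda\sum_gy_g\,g(w(e,\lambda))+C'\,\mathbb E\,|\Lambda_e\cap\Lambda_{e'}|.\tag{5}$$
By the constraints of (D), the first term is at most $\mathbb E_e\sum_\lambda w(e,\lambda)\le\|s\|/b\le\beta$.

It remains to bound the second term. Let $\ell(\mathbf a)$ be the number of agents of group $\mathbf a$ with positive shift. Its average is at most $\rho$, and $|\Lambda_e|\le\ell(\mathbf a)$ for every port $e$ of $\mathbf a$. Call a group and its ports *small* if $\ell(\mathbf a)\le L$, and *large* otherwise.

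Given $v$, let $p_{v,\lambda}$ be the probability that $e$ is small and $\lambda\in\Lambda_e$. Define $p'_{v,\lambda}$ in the same way for large ports. Then
$$\mathbb E\,|\Lambda_e\cap\Lambda_{e'}|=\mathbb E_v\sum_\lambda(p_{v,\lambda}+p'_{v,\lambda})^2\le2\,\mathbb E_v\sum_\lambda p_{v,\lambda}^2+2\,\mathbb E_v\sum_\lambda(p'_{v,\lambda})^2.\tag{6}$$
The two expectations on the right are the contributions to the left side of pairs of small ports and of pairs of large ports.

*Small ports.* Label the game at random, independently for all vertices.

- A left vertex $a$ picks a uniform $k\in[t]$ and a uniform group with $a_k=a$. It then picks a uniform agent $\sigma$ with positive shift in that group and takes the label $\sigma_k$.
- A right vertex $v$ picks a uniform $e'\in E_v$ and takes a uniform label from $\Lambda_{e'}$.

A vertex with nothing to pick takes an arbitrary label. For a uniform edge $(a,v)$, the port $e=(\mathbf a,k,v)$ determined by the left vertex is uniform in $E$, and it is independent of $e'$ given $v$. If both ports are small, the edge is satisfied with probability at least $|\Lambda_e\cap\Lambda_{e'}|/L^2$. The game has value at most $\delta$, so $\mathbb E_v\sum_\lambda p_{v,\lambda}^2\le L^2\delta$.

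*Large ports.* For $r\ge1$, let $\mathcal S_r$ be the set of large groups with $\ell(\mathbf a)\ge r$, and let $q_r$ be its fraction of all groups. Then $q_r\le\rho/L$ and $\sum_rq_r\le\rho$. For two large ports, $|\Lambda_e\cap\Lambda_{e'}|$ is at most the number of indices $r$ for which both groups lie in $\mathcal S_r$. Lemma 5.5 gives
$$\mathbb E_v\sum_\lambda(p'_{v,\lambda})^2\le\sum_rq_r\Big(q_r+\frac1t\Big)\le\rho\Big(\frac\rho L+\frac1t\Big).$$

By (3), (5) and (6), we have $\Gamma(s)\le(\beta+\eta)Q=(\rho-3\eta)Q$. The choice of $M$ gives $C(1+\|s\|)\le\eta Q$. So by Lemma 5.1, a successful $s$ would need $\Gamma(s)\ge(\rho-2\eta)Q$. Hence $s$ is not successful. ∎

Lemmas 5.3, 5.4 and 5.6 prove that the ratio of Theorem 4.1 is optimal under PIH.

**Theorem 5.2.** *Assume PIH. For every fixed rule and every constant $\beta$ with $1\le\beta<\rho$, the $\beta$-gap problem of SBSN is not FPT in the deficit. This holds even for uniform weights, identity costs and undirected bipartite networks.*

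Since $H_{m-1}$ is unbounded, we also obtain the following.

**Corollary 5.1.** *Assume PIH, and let $m$ be part of the input. Even with uniform weights and identity costs, SBSN has no constant-factor FPT approximation under plurality, majority, Condorcet, Copeland or maximin. Under Borda it has none with a constant ratio below $31/24$.*

### 5.4 The hypothesis is necessary

One would like to base Theorem 5.2 on $\mathrm{FPT}\ne\mathrm{W}[1]$ alone. Doing so for any $\beta>1$ would derive PIH from $\mathrm{FPT}\ne\mathrm{W}[1]$, as we now show. The idea is that an algorithm for gap 2-CSPs can certify most of the overlaps of an optimal solution, and the lists of Section 4.1 can cheaply make up for the rest.

**Theorem 5.3.** *Suppose that PIH fails. Then for every fixed rule and every fixed $\varepsilon>0$, the $(1+\varepsilon)$-gap problem of SBSN with uniform weights and identity costs is FPT in the deficit.*

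*Proof.* Assume $\varepsilon\le1$, and put $T=m!$ and $\gamma=\varepsilon/(2T^2m^2)$. Since PIH fails, some FPT algorithm $\mathcal A$ accepts all satisfiable 2-CSPs and rejects all those of value below $1-\gamma$. If $b<2Tm/\varepsilon$, we try all vectors with $\|s\|\le b$ in polynomial time. Otherwise we build the search tree with the colors and parameters of Theorem 4.1.

*Plans.* A *plan* at a node $K$ consists of:

- a number $U\le\min\{b,(m-1)\omega\}$;
- a set $\Omega$ of at most $\omega$ colored *placeholders*;
- sets $A_u\subseteq K$ and $Y_u\subseteq\Omega$ for each $u\in[U]$, with $\bigcup_uY_u=\Omega$.

For $i\in K\cup\Omega$, let $z_i$ count the indices $u$ with $i\in A_u\cup Y_u$. The plan is *valid* if two conditions hold. First, for each $u$, the request formed by $A_u$ and the colors of $Y_u$ has a full list. Second, the placeholders can be replaced by distinct voters of the same colors outside $K$, and then $z$, extended by zeros, is winning. By anonymity, it does not matter which voters are used. The valid plans can therefore be listed in FPT time.

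*The test.* For each valid plan, use perfect hashing [1] to construct in FPT time a family of maps $\mathcal V\to\Omega$. The family is chosen so that every bijection from a set of voters to $\Omega$ is the restriction of one of its maps. For each map, form a 2-CSP with the following variables.

- Each $u\in[U]$ ranges over the voters $j$ with $A_u\subseteq N^+[j]$.
- Each $w\in\Omega$ ranges over the voters outside $K$ who have the color of $w$ and are mapped to $w$.

Discard the instance if a domain is empty. For each $w$, select $\min(z_w,m-1)$ indices $u$ with $w\in Y_u$. For each of them, require that the value of $w$ lies in $N^+[\text{value of }u]$. Let $n_\chi$ be the number of placeholders of color $\chi$. If $w$ has color $\chi$, repeat each of its constraints $\omega!/n_\chi$ times. There are at most $Tm\,\omega!$ constraints in total.

We accept if $\mathcal A$ accepts one of these instances, and reject otherwise. A valid plan with $\Omega=\emptyset$ directly gives a solution of cost at most $b$, and we accept in that case too.

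*Completeness.* Suppose that $\mathrm{OPT}\le b$. Take $W$ and the units $j_1,\dots,j_U$ from Lemma 3.1, and $K$ from Lemma 4.1. Set $\Omega=W\setminus K$, $A_u=N^+[j_u]\cap K$ and $Y_u=N^+[j_u]\cap\Omega$. By those two lemmas this plan is valid. For a map that is the identity on $\Omega$, its 2-CSP is satisfiable. So we accept.

*Soundness.* Suppose that $\mathcal A$ accepts an instance. Then some assignment violates at most a $\gamma$ fraction of its constraints. Buy one unit from the value of each $u$, at total cost at most $b$. Every $i\in K$ receives effective shift at least $z_i$.

Call a placeholder *damaged* if one of its constraints is violated. The voter assigned to an undamaged $w$ receives effective shift at least $\min(z_w,m-1)$, which has the same effect as $z_w$. By the choice of multiplicities, the number $k_\chi$ of damaged placeholders of color $\chi$ is at most $\gamma Tm\,n_\chi$.

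Fix $\chi$. Counted with multiplicity, the sets $Y_u$ contain at least $n_\chi$ placeholders of color $\chi$. So the $\lceil\gamma TmU\rceil$ sets with the most such placeholders contain at least $k_\chi$ of them, again counted with multiplicity. Choose a minimal subfamily of these sets with this property. It has at most $\min\{k_\chi,\ \gamma Tmb+1\}$ members. Over all colors, we make at most $\omega$ choices.

For each choice of a set $Y_u$, take an offer from the full list of $u$. Since $J\ge\omega+1$, Observation 4.1 lets us make the offered sets disjoint from each other and from the voters assigned to $\Omega$. Buy $m-1$ units from each offered voter.

For every $\chi$, this puts $c$ on top in at least $k_\chi$ further votes of color $\chi$ outside $K$. These voters take the places of the damaged placeholders. The plan is valid and the rule is monotone, so $c$ wins. The additional cost is at most $Tm(\gamma Tmb+1)\le\varepsilon b$. Hence $\mathrm{OPT}\le(1+\varepsilon)b$. ∎

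**Corollary 5.2.** *Fix a rule and a constant $\beta$ with $1<\beta<\rho$. With uniform weights and identity costs, the $\beta$-gap problem of SBSN is FPT in the deficit if and only if PIH fails.*

## 6 Conclusion

For uniform weights and linear costs, one linear program determines how much a small deficit helps the briber under each fixed rule. Its value is achievable as an approximation ratio in FPT time, it separates the FPT cases from the W[1]-hard ones, and it is the best possible constant ratio under PIH. The network also reverses a familiar comparison. Classical shift bribery is easy for plurality and NP-hard for Borda [8]. Over a network with arbitrarily many candidates, Borda has a small constant FPT ratio, while plurality has none under PIH.

Our arguments use uniform weights and linear costs to split a solution into interchangeable units. We leave open the thresholds for weighted arcs and for nonlinear costs. It would also be interesting to reduce the dependence on the deficit from $2^{O(\kappa^2)}$ to $2^{O(\kappa)}$.
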